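# The inf-sup constant of the MAC scheme on rectilinear domains in any dimension and the limiting convergence factor of the TMSSOR method

Claude

*Autonomous unpublished manuscript*

**Abstract** The optimal parameters of SOR-type methods for singular saddle point problems depend on the spectrum of a Schur complement. We study this spectrum for the marker-and-cell (MAC) scheme with cubic cells in any dimension $d\ge2$. On a box, we prove that the discrete inf-sup constant is larger than the continuous one on every mesh. On every rectilinear domain, convex or not, we prove that it converges to the continuous one. For the Oseen equations with fixed viscosity, the convex hull of the nonzero spectrum converges to its continuous counterpart. This determines the limit of the optimal semi-convergence factor of the triple-parameter modified SSOR (TMSSOR) method preconditioned by the pressure mass matrix. For Stokes flow in a box, it also gives the best mesh-independent parameters.

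**Keywords** Singular saddle point problems · MAC scheme · Inf-sup constant · TMSSOR method · Semi-convergence

**Mathematics Subject Classification** 65F10 · 65N06 · 65N25 · 76D07

## 1 Introduction

Consider the singular saddle point problem

$$\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}f\\0\end{pmatrix}\tag{1.1}$$

obtained by applying the MAC scheme [12] with mesh width $h$ to the Oseen equations

$$-\nu\Delta u+(w\cdot\nabla)u+\nabla p=f,\quad \operatorname{div}u=0\ \text{ in }\Omega\subset\mathbb R^d,\qquad u=0\ \text{ on }\partial\Omega .$$

The null space of $B$ consists of the constant pressures.

Li and Zhang [13] analysed the TMSSOR method for singular saddle point problems and tested it on a MAC driven cavity. For symmetric $A$ they obtained the semi-convergence factor

$$\frac{\sqrt{\mu_{\max}}-\sqrt{\mu_{\min}}}{\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}}},$$

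where $\mu_{\min},\mu_{\max}$ are the extreme nonzero eigenvalues of $Q^{-1}B^TA^{-1}B$ and $Q$ is a preconditioner. The same factor governs the GSOR and parameterized Uzawa methods [1, 18]. These results take $\mu_{\min}$ as given, so they do not say what happens to the factor as the mesh is refined.

Let $Q$ be the pressure mass matrix, which is the identity in our scaling. For $\nu=1$ and $w=0$, $\mu_{\min}$ is the square $\sigma_h(\Omega)$ of the discrete inf-sup constant. The question is then how $\sigma_h(\Omega)$ is related to the square $\sigma(\Omega)$ of the inf-sup constant of the divergence on $\Omega$.

The Stokes Schur complement is not compact, and standard eigenvalue approximation theory does not answer this. For conforming finite elements, $\limsup\sigma_h\le\sigma$ [2, 4]. Bernardi et al. [2] proved convergence when the velocity space is sufficiently richer than the pressure space, and observed that many reasonable methods do not converge. Gallistl [8] designed a convergent Rayleigh–Ritz method for computing $\sigma$. The nonconforming element of [6] satisfies $\sigma_h\ge\sigma$ because it has a Fortin operator of norm one. For the MAC scheme, the stability results [9, 17] bound $\sigma_h$ from below only up to a constant factor.

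On the continuous side, corners and edges produce essential spectrum [5]. Liu [14] recently proved that $\sigma=\frac12-\frac1\pi$ for the square. For the cube the value is unknown, and verified bounds for some rectangular polyhedra are given in [15].

We prove the following results for cubic cells and every $d\ge2$.

1. On a box, $\sigma_h(\Omega)>\sigma(\Omega)$ for every mesh, and the same holds for the higher min–max values (Theorem 3.2).
2. On every rectilinear domain, $\sigma_h(\Omega)\to\sigma(\Omega)$, and each higher min–max value converges too (Theorem 4.1).
3. For the Oseen equations on such a domain, with $\nu$ and $w$ fixed, the convex hull of the nonzero spectrum converges (Theorem 4.2). So does the optimal TMSSOR factor (Theorem 5.1).

The proofs use neither the value of $\sigma(\Omega)$ nor the form of the edge and vertex singularities. We map a discrete pressure and its stress to a continuous pair that is exactly in equilibrium. The map decreases the norm of the pressure, but the equilibrium equation forces a loss of stress energy that compensates for this.

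Section 2 describes the scheme and the essential spectrum. Section 3 treats boxes, and Sect. 4 treats general rectilinear domains. Section 5 applies the results to the TMSSOR method, and Sect. 6 concludes.

## 2 The MAC scheme and its Schur complement

A *rectilinear domain* is a connected open set $\Omega\subset\mathbb R^d$, $d\ge2$, that is the interior of a finite union of closed unit cubes with integer vertices. We use the lattice of cubic cells of side $h=1/l$, $l\in\mathbb N$, and assume that $\Omega$ has at least two cells. After scaling, this covers every box with every mesh of congruent cubes. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm.

An $i$-face is a cell face normal to $e_i$. It is *interior* if both adjacent cells belong to $\Omega$, and *exterior* if neither does. A discrete pressure is constant on each cell of $\Omega$. The component $v_i$ of a discrete velocity is a function on the $i$-faces that vanishes except on the interior ones. We identify it with the step function that equals $v_i(F)$ on the cube of side $h$ centred at $F$. Put

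$$D_jf(x)=h^{-1}\big[f(x+\tfrac h2e_j)-f(x-\tfrac h2e_j)\big],\qquad \operatorname{div}_hv=\sum_iD_iv_i,$$

$$|v|_h^2=h^{d-2}\sum_{i,j}\ \sum_{i\text{-faces }F}\theta_{F,j}\,|v_i(F+he_j)-v_i(F)|^2 .\tag{2.1}$$

Here $\theta_{F,j}=2$ if one of the faces $F$, $F+he_j$ is interior and the other is exterior, and $\theta_{F,j}=1$ otherwise. This is the energy of the usual MAC Laplacian, in which tangential ghost values are obtained by odd reflection. Let $a_h$ be its bilinear form. Summation by parts gives $\|\operatorname{div}_hv\|^2=\sum_{i,j}(D_jv_i,D_iv_j)$, so

$$\|\operatorname{div}_hv\|^2\le\sum_{i,j}\|D_jv_i\|^2\le|v|_h^2 .\tag{2.2}$$

For an open set $U$ and for a rectilinear domain $\Omega$, define

$$J_U(p)=\sup_{v\in C_c^\infty(U)^d}\big\{2(p,\operatorname{div}v)-\|\nabla v\|^2\big\},\qquad J^h_\Omega(p)=\max_v\big\{2(p,\operatorname{div}_hv)-|v|_h^2\big\}.$$

Then $J_\Omega(p)=(Sp,p)$ and $J_\Omega^h(p)=(S_hp,p)$. Here $S=\operatorname{div}\Delta^{-1}\nabla$, with the Dirichlet Laplacian, and $S_h=B^TA^{-1}B$ for $\nu=1$, $w=0$. Both operators lie between $0$ and $I$, and their null spaces are the constants. From now on we restrict them to functions of mean zero.

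Let $\lambda_1\le\lambda_2\le\cdots$ denote the min–max values of an operator. Then

$$\sigma(\Omega)=\lambda_1(S),\qquad \sigma_h(\Omega)=\lambda_1(S_h).$$

Each $\lambda_k(S)$ is at most the bottom of the essential spectrum of $S$.

**Lemma 2.1** *Let $\Omega$ be partitioned into boxes $\Omega_r$ made of cells. Then*

$$J_\Omega(p)\ge\sum_rJ_{\Omega_r}(p),\qquad J^h_\Omega(p)\ge\sum_rJ^h_{\Omega_r}(p).$$

*Proof* The first inequality follows by adding test functions. For the second, let $v^r$ be a discrete velocity on $\Omega_r$. We claim that the energy of $\sum v^r$ on $\Omega$ is at most the sum of the energies of the $v^r$ on the $\Omega_r$. Consider a pair of neighbouring faces in (2.1).

- If both are interior to the same box, their contribution is unchanged.
- If they are interior to different boxes, each is exterior to the other box, and we use $(x-y)^2\le2x^2+2y^2$.
- If only one is interior to a box, the weight cannot increase, because a face exterior to $\Omega$ is exterior to that box.

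This proves the claim, and hence the lemma. □

Let $O=(0,\infty)^d$, and define the orthant constant

$$\gamma_d=\inf\{J_O(p):\ p\in L^2(O),\ \|p\|=1\}.$$

**Lemma 2.2** *For every rectilinear domain, the bottom of the essential spectrum of $S$ equals $\gamma_d$. Moreover, $\gamma_d\le1/(2d-1)$.*

*Proof* The bottom $e(\Omega)$ of the essential spectrum is the largest number $e$ such that

$$\liminf\big(J_\Omega(p_n)-e\|p_n\|^2\big)\ge0\quad\text{whenever }p_n\rightharpoonup0\text{ in }L^2(\Omega).$$

Let $V(O)$ be the completion of $C_c^\infty(O)^d$ in the norm $\|\nabla v\|$. Hardy's inequality $\|v/x_1\|\le2\|\nabla v\|$ allows us to cut off at infinity. Hence $V(O)$ consists of the $H^1_{\rm loc}(\mathbb R^d)$ fields that vanish outside $O$ and have square integrable gradient.

*Upper bound for $e(\Omega)$.* Put the origin at a point of $\overline\Omega$ that minimizes $\sum x_i$. Near this point $\Omega$ coincides with $O$. Let $p\in L^2(O)$ have norm one and bounded support, and put $p_\varepsilon=\varepsilon^{-d/2}p(\cdot/\varepsilon)$. Then $p_\varepsilon\rightharpoonup0$ and $J_\Omega(p_\varepsilon)=J_{\Omega/\varepsilon}(p)$.

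The maximizers for $J_{\Omega/\varepsilon}(p)$ have bounded gradients, and their weak limits in $H^1_{\rm loc}$ belong to $V(O)$. Thus $\limsup J_\Omega(p_\varepsilon)\le J_O(p)$. By density, $e(\Omega)\le\gamma_d$.

*Lower bound for $e(\Omega)$.* By Lemma 2.1 it suffices to treat the unit cube $C$. For each vertex $z$, let $O_z\supset C$ be the orthant with apex $z$. Put $\chi_z(x)=\prod_i\cos(\frac\pi2|x_i-z_i|)$ on $C$, and $\chi_z=0$ on $O_z\setminus C$. Then $\sum_z\chi_z^2=1$ on $C$.

Let $p_n\rightharpoonup0$, and let $v_{z,n}\in V(O_z)$ be the maximizer for $J_{O_z}(\chi_zp_n)$. Then $v_{z,n}\rightharpoonup0$, so $v_{z,n}\to0$ in $L^2(C)$. The field $v_n=\sum_z\chi_zv_{z,n}\in H_0^1(C)^d$ therefore satisfies $\nabla v_n=\sum_z\chi_z\nabla v_{z,n}+o(1)$ in $L^2$. Testing with $v_n$ and using the Cauchy–Schwarz inequality gives

$$J_C(p_n)\ge\sum_zJ_{O_z}(\chi_zp_n)-o(1)\ge\gamma_d\|p_n\|^2-o(1).$$

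*The bound for $\gamma_d$.* Take $p=e^{-x_1-\dots-x_d}$, and put

$$m_j=\min_{k\ne j}x_k,\qquad Y_j=p\,(1-e^{x_j-m_j})_+ .$$

Then $\partial_jY_j=-p$ where $x_j<m_j$, and $\partial_jY_j=0$ elsewhere. So $\operatorname{div}Y=-p=\partial_ip$ for every $i$. It follows that $(p,\operatorname{div}v)=\sum_i(Y,\nabla v_i)$, and $J_O(p)\le d\|Y\|^2$.

Under the probability density $p^2/\|p\|^2$, the coordinates are independent exponential variables of rate $2$. The gap $g$ between the two smallest is exponential of rate $2d-2$. Therefore

$$\frac{\|Y\|^2}{\|p\|^2}=\mathbb E(1-e^{-g})^2=\frac1{d(2d-1)}.\qquad\square$$

The cube has a positive inf-sup constant, so $\gamma_d>0$. Lemma 2.2 then shows that $\sigma(\Omega)>0$ for every rectilinear domain.

## 3 The comparison of the eigenvalues on boxes

We scale to $h=1$ and begin with an interval $(0,n)$. A *cell function* $q$ is defined at the points $\frac12,\dots,n-\frac12$ and has the Euclidean norm. A *node function* $f$ is defined at $0,\dots,n$ and has the trapezoidal norm, with weight $\frac12$ at the two ends.

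Differences of neighbouring values are denoted by $\delta$. Thus $\delta f$ is a cell function. We regard $\delta q$ as a node function that vanishes at the ends.

For $0\le k<n$, put

$$t_k=\frac{k\pi}{2n},\qquad c_k(x)=\cos2t_kx,\qquad s_k(x)=\sin2t_kx,\qquad \eta_k=\frac{t_k}{\sin t_k}\quad(\eta_0=1).$$

Let $\hat c_k$ and $\hat s_k$ be the restrictions to cells and to nodes, respectively. The $\hat c_k$ are an orthogonal basis of the cell functions. The $\hat s_k$, $k\ge1$, are an orthogonal basis of the node functions that vanish at the ends. They have the same norms as $c_k$ and $s_k$ in $L^2(0,n)$, and

$$\delta\hat c_k=-2\sin t_k\,\hat s_k,\qquad \delta\hat s_k=2\sin t_k\,\hat c_k .\tag{3.1}$$

Define three linear maps by

$$R\hat s_k=\eta_k\cos t_k\;s_k,\qquad L\hat c_k=\eta_k^2\cos t_k\;c_k,\qquad M\hat s_k=\eta_k^3\cos t_k\;s_k .$$

Extend $R$ to all node functions by setting $R\hat y=y$ for affine functions $y$.

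**Lemma 3.1** *The following statements hold.*

*(i) $(Lq)'=M\delta q$ and $(Rf)'=L\delta f$.*

*(ii) $M$ and $L$ are contractions. The map $L$ is injective, preserves the mean, and strictly decreases the norm of every nonconstant $q$.*

*(iii) There is an operator $G$ on the node functions vanishing at the ends such that $\|G\|\le\frac12$ and $\|Lq\|^2=\|q\|^2-\|G\delta q\|^2$.*

*(iv) $\|Rf\|^2\le\|f\|^2-\frac16\|\delta f\|^2$.*

*Proof* Statement (i) follows from (3.1). For the others we use the classical inequality (see [16])

$$\Big(\frac{\sin t}{t}\Big)^3\ge\Big(1-\frac{t^2}6\Big)^3\ge1-\frac{t^2}2+\frac{t^4}{24}\ge\cos t,\qquad 0<t<\frac\pi2 .$$

It says that $\eta_k^3\cos t_k\le1$. Since $\eta_k>1$ for $k\ge1$, the multipliers $\ell_k=\eta_k^2\cos t_k$ satisfy $\ell_0=1$ and $0<\cos t_k\le\ell_k<1$ for $k\ge1$. This proves (ii). It also proves (iii), with

$$G\hat s_k=\frac{(1-\ell_k^2)^{1/2}}{2\sin t_k}\,\hat s_k .$$

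For (iv), write $f=\hat y+\sum_{k\ge1}f_k\hat s_k$ with $y$ affine. Summation by parts and integration by parts give, respectively,

$$(\hat y,\hat s_k)=\tfrac12\cot t_k\,\big(y(0)-(-1)^ky(n)\big),\qquad (y,s_k)=\frac{y(0)-(-1)^ky(n)}{2t_k}.$$

Since $\eta_k\cos t_k=t_k\cot t_k$, we get $(\hat y,\hat s_k)=(y,R\hat s_k)$. So the cross terms cancel in $\|f\|^2-\|Rf\|^2$.

The two remaining kinds of terms satisfy

$$\|\hat y\|^2-\|y\|^2=\tfrac16\|\delta\hat y\|^2,\qquad 1-\eta_k^2\cos^2t_k\ge1-(1-\sin^2t_k)^{2/3}\ge\tfrac16(2\sin t_k)^2 .$$

The functions $\delta\hat y$ and $\delta\hat s_k$ are mutually orthogonal, and (iv) follows. □

Now let $\Omega=\prod_j(0,n_j)$. A subscript $j$ means that an operator acts in the variable $x_j$. Put

$$\mathcal L=L_1L_2\cdots L_d,\qquad \kappa=\frac2{3d-1}.$$

**Theorem 3.1** *Let $\Omega$ be a box with cubic cells. Then every discrete pressure $p$ satisfies*

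$$J_\Omega(\mathcal Lp)+\kappa\big(\|p\|^2-\|\mathcal Lp\|^2\big)\le J^h_\Omega(p).\tag{3.2}$$

*Proof* Let $u$ be the maximizer for $J_\Omega^h(p)$. We first define its discrete gradient $T$.

The entry $T_{ii}=\delta_iu_i$ is a cell function in all variables. For $j\ne i$, the entry $T_{ij}$ is a node function in $x_i$ that vanishes at the ends, a node function in $x_j$, and a cell function in the other variables. At the inner nodes in $x_j$ it equals $\delta_ju_i$. At $x_j=0$ it is $2$ times the adjacent value of $u_i$, and at $x_j=n_j$ it is $-2$ times the adjacent value.

With the trapezoidal weights, (2.1) reads $|u|_h^2=\sum_{i,j}\|T_{ij}\|^2$. The optimality of $u$ gives

$$J^h_\Omega(p)=\sum_{i,j}\|T_{ij}\|^2,\qquad \sum_j\delta_jT_{ij}=\delta_ip\quad\text{on the interior $i$-faces.}\tag{3.3}$$

Define a smooth matrix field by

$$\widetilde T_{ii}=\mathcal LT_{ii},\qquad \widetilde T_{ij}=M_iR_j\prod_{k\ne i,j}L_k\,T_{ij}\quad(j\ne i).$$

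By Lemma 3.1(i) and (3.3),

$$\sum_j\partial_j\widetilde T_{ij}=M_i\prod_{k\ne i}L_k\sum_j\delta_jT_{ij}=M_i\prod_{k\ne i}L_k\,\delta_ip=\partial_i\mathcal Lp .$$

Hence $(\mathcal Lp,\operatorname{div}v)=(\widetilde T,\nabla v)$ for all $v\in C_c^\infty(\Omega)^d$. This gives the complementary energy bound

$$J_\Omega(\mathcal Lp)\le\sum_{i,j}\|\widetilde T_{ij}\|^2 .\tag{3.4}$$

By Lemma 3.1(ii)–(iv),

$$\|\widetilde T_{ii}\|^2\le\|T_{ii}\|^2-\|G_i\delta_iT_{ii}\|^2,$$

$$\|\widetilde T_{ij}\|^2\le\|T_{ij}\|^2-\tfrac16\|\delta_jT_{ij}\|^2\le\|T_{ij}\|^2-\tfrac23\|G_i\delta_jT_{ij}\|^2\quad(j\ne i).$$

Next apply $G_i$ to the second equation in (3.3). The Cauchy–Schwarz inequality gives

$$\|G_i\delta_ip\|^2\le\Big(1+\tfrac32(d-1)\Big)\Big(\|G_i\delta_iT_{ii}\|^2+\tfrac23\sum_{j\ne i}\|G_i\delta_jT_{ij}\|^2\Big).$$

The first factor on the right is $1/\kappa$. Summing over $i$ and using (3.4), we obtain

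$$J_\Omega(\mathcal Lp)\le J^h_\Omega(p)-\kappa\sum_i\|G_i\delta_ip\|^2=J^h_\Omega(p)-\kappa\sum_i\big(\|p\|^2-\|L_ip\|^2\big).$$

Finally, $1-\prod x_i\le\sum(1-x_i)$ for $x_i\in[0,1]$. Applied to the squared multipliers in the cosine basis, this shows that the last sum is at least $\|p\|^2-\|\mathcal Lp\|^2$. □

**Theorem 3.2** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a box with cubic cells. Then*

$$\lambda_k(S_h)>\lambda_k(S)$$

*for every $k$ smaller than the number of cells. In particular, $\sigma_h(\Omega)>\sigma(\Omega)$.*

*Proof* Put $\mu=\lambda_k(S_h)$. By Lemma 2.2, $\lambda_k(S)\le1/(2d-1)<\kappa$, so we may assume $\mu<\kappa$.

Let $p\ne0$ lie in the span of the first $k$ eigenvectors of $S_h$. Then $\|\mathcal Lp\|<\|p\|$, and (3.2) gives

$$J_\Omega(\mathcal Lp)\le\mu\|p\|^2-\kappa\big(\|p\|^2-\|\mathcal Lp\|^2\big)<\mu\|\mathcal Lp\|^2 .$$

The functions $\mathcal Lp$ form a $k$-dimensional space of functions of mean zero. Hence $\lambda_k(S)<\mu$. □

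**Corollary 3.1** *Let $\Omega$ be any rectilinear domain. If $h\to0$ and the discrete pressures $p_h$ converge weakly to zero, then*

$$\liminf\big(J^h_\Omega(p_h)-\gamma_d\|p_h\|^2\big)\ge0 .\tag{3.5}$$

*Proof* By Lemma 2.1 it suffices to treat the unit cube. Since $\gamma_d<\kappa$ and $\mathcal L$ is a contraction, (3.2) gives

$$J_\Omega^h(p_h)-\gamma_d\|p_h\|^2\ge J_\Omega(\mathcal Lp_h)-\gamma_d\|\mathcal Lp_h\|^2 .$$

The functions $\mathcal Lp_h$ are bounded in $L^2$. Each fixed cosine coefficient of $\mathcal Lp_h$ tends to zero, because the sampled cosines converge strongly. Thus $\mathcal Lp_h\rightharpoonup0$, and Lemma 2.2 applies. □

*Remark 3.1* Suppose that a rectilinear domain is partitioned into $N$ cubes made of cells, of any sizes. Apply Lemma 2.1 and Theorem 3.2 to pressures with mean zero on each cube. It follows that, on every mesh, at most $N-1$ eigenvalues of $S_h$ lie below $\sigma((0,1)^d)$.

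## 4 The convergence of the spectrum

Let $\Omega$ be a rectilinear domain. Fix $\nu>0$ and a divergence-free wind $w\in C^1(\overline\Omega)^d$. The letter $C$ denotes constants independent of $h$.

We assume that the discrete convection matrix $N_h$ satisfies

$$\|N_h^Tv\|\le C|v|_h,\qquad (N_hv,v)\ge-\varepsilon_h|v|_h^2,\qquad N_h^T\phi_h\to-(w\cdot\nabla)\phi\ \text{ in }L^2 .\tag{4.1}$$

Here $\varepsilon_h\to0$, the field $\phi\in C_c^\infty(\Omega)^d$ is arbitrary, and $\phi_h$ consists of its face values. Central and upwind differences satisfy (4.1). We take $h$ so small that $\varepsilon_h\le\nu/2$, which makes $A$ positive real.

The Schur complement $S_h^w=B^TA^{-1}B$ is given by $S_h^wp=\operatorname{div}_hu_h$, where

$$\nu a_h(u_h,v)+(N_hu_h,v)=(p,\operatorname{div}_hv)\quad\text{for all }v.\tag{4.2}$$

Similarly, $S^wp=\operatorname{div}u$, where $u\in H_0^1(\Omega)^d$ solves $-\nu\Delta u+(w\cdot\nabla)u=-\nabla p$.

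Let $\Sigma_h$ and $\Sigma$ be the spectra of $S_h^w$ and $S^w$ on complex functions of mean zero. Let $P_h$ denote cell averaging, and put

$$\mathcal I=[\gamma_d/\nu,\,1/\nu],\qquad K_h=S_h^w-\nu^{-1}S_h .$$

The tools in this section are standard ones of discrete compactness [7] and spectral approximation [3]. The new ingredient is (3.5).

**Lemma 4.1** *Suppose that $p_h\rightharpoonup p$. Then the corresponding velocities satisfy $u_h\to u$ in $L^2$, and $S_h^wp_h\rightharpoonup S^wp$. If $p_h\to p$ strongly, then $S_h^wp_h\to S^wp$ strongly.*

*Proof* Taking $v=u_h$ in (4.2) gives $|u_h|_h\le C\|p_h\|$. By the discrete Rellich theorem, a subsequence converges in $L^2(\mathbb R^d)$ to a field $u\in H^1(\mathbb R^d)^d$ that vanishes outside $\Omega$, and $D_ju_{h,i}\rightharpoonup\partial_ju_i$.

Every boundary point of $\Omega$ lies on a unit cube outside $\Omega$. Poincaré's inequality near the boundary therefore shows that $u\in H_0^1(\Omega)^d$. Taking $v=\phi_h$ in (4.2) identifies $u$ as the continuous solution, so the whole sequence converges.

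If $p_h\to p$ strongly, then

$$(\nu-\varepsilon_h)|u_h|_h^2\le(p_h,\operatorname{div}_hu_h)\to(p,\operatorname{div}u)=\nu\|\nabla u\|^2 .$$

By (2.2), the weak convergence of $D_ju_{h,i}$ is then strong. □

**Lemma 4.2** *If $p_h\rightharpoonup0$, then $K_hp_h\to0$. The singular values of $K_h$ satisfy $s_j(K_h)\le Cj^{-1/d}$. The operator $S^w-\nu^{-1}S$ is compact.*

*Proof* Let $u_h^0$ solve (4.2) with $N_h$ omitted. Then $\nu a_h(u_h-u_h^0,v)=-(u_h,N_h^Tv)$, and so

$$\|K_hp\|\le|u_h-u_h^0|_h\le C\|u_h\| .$$

Together with Lemma 4.1, this proves the first assertion. The same estimate in the continuous case proves the last.

For the second assertion, divide each lattice of faces into blocks of side $H\le1$, where $H$ is a multiple of $h$. Require that $u_h$ has sum zero on every block. This imposes at most $CH^{-d}$ linear conditions on $p$. Under these conditions the discrete Poincaré inequality gives $\|u_h\|\le CH|u_h|_h\le CH\|p\|$. The min–max characterization of singular values completes the proof. □

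**Lemma 4.3** *Let $z_h\to z\notin\mathcal I$, and let $p_h$ have mean zero and norm one. If $(S_h^w-z_h)p_h\to0$, then a subsequence of $p_h$ converges strongly to an eigenvector of $S^w$ with eigenvalue $z$.*

*Proof* Pass to a subsequence with $p_h\rightharpoonup p$. Lemma 4.1 gives $S^wp=zp$. It also shows that $r_h=p_h-P_hp$ satisfies $r_h\rightharpoonup0$ and $(S_h^w-z)r_h\to0$. By Lemma 4.2,

$$(S_hr_h,r_h)-\nu z\|r_h\|^2\to0 .$$

Suppose that $\|r_h\|$ does not tend to zero. Then (3.5), applied to the real and imaginary parts of $r_h$, and the bound $S_h\le I$ give $\nu z\in[\gamma_d,1]$. This contradicts $z\notin\mathcal I$. □

**Theorem 4.1** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be any rectilinear domain. Then $\lambda_k(S_h)\to\lambda_k(S)$ as $h\to0$, for every fixed $k$. In particular,*

$$\lim_{h\to0}\sigma_h(\Omega)=\sigma(\Omega).$$

*Proof* Take $\nu=1$, $w=0$ and $N_h=0$. By Lemma 4.1, $S_hP_h\to S$ strongly. Projecting a $k$-dimensional trial space gives $\limsup\lambda_k(S_h)\le\lambda_k(S)$.

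Suppose that $\lambda_k(S_h)$ tends to a limit less than $\lambda_k(S)$ along a subsequence. This limit is less than $\gamma_d$. By Lemma 4.3, the first $k$ orthonormal eigenvectors of $S_h$ converge strongly along a further subsequence. Their limits are $k$ orthonormal eigenvectors of $S$ with eigenvalues less than $\lambda_k(S)$, which is impossible. □

**Theorem 4.2** *Let $\Omega$ be any rectilinear domain, fix $\nu$ and $w$, and assume (4.1). Then the following hold as $h\to0$.*

*(a) Every cluster point of the sets $\Sigma_h$ lies in $\Sigma\cup\mathcal I$.*

*(b) $\operatorname{dist}(z,\Sigma_h)\to0$ for every $z\in\Sigma\setminus\mathcal I$, and for both endpoints $z$ of $\mathcal I$.*

*(c) The convex hull of $\Sigma_h$ converges to the convex hull of $\Sigma$ in the Hausdorff metric.*

*Proof* The essential spectrum of $S$ lies in $[\gamma_d,1]$. It contains $\gamma_d$ by Lemma 2.2. It contains $1$ because $S\Delta\varphi=\Delta\varphi$ for all $\varphi\in C_c^\infty(\Omega)$.

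By Lemma 4.2, both endpoints of $\mathcal I$ therefore belong to $\Sigma$. By the analytic Fredholm theorem, $\Sigma\setminus\mathcal I$ consists of isolated eigenvalues.

Lemma 4.3 shows that, for small $h$, the resolvents $(S_h^w-z)^{-1}$ are uniformly bounded on each compact set disjoint from $\Sigma\cup\mathcal I$. This proves (a).

Let $z\in\Sigma\setminus\mathcal I$ have the eigenvector $p$. Take a small closed disc about $z$ that contains no other point of $\Sigma\cup\mathcal I$. If the disc misses $\Sigma_h$ along a subsequence, the maximum principle bounds $\|(S_h^w-z)^{-1}\|$ uniformly. This contradicts $(S_h^w-z)P_hp\to0$.

Now let $z$ be an endpoint of $\mathcal I$. Write the Schur form as $S_h^w=\Lambda_h+V_h$, where $\Lambda_h$ is diagonal and $V_h$ is strictly upper triangular in an orthonormal basis. Since $S_h$ is selfadjoint, $V_h$ is the strictly upper triangular part of $K_h-K_h^*$.

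We use Matsaev's theorem [10, Chap. III]: for $1<q<\infty$, triangular truncation is bounded in the Schatten $q$-norm, with a constant independent of the size of the matrix. Take $q=d+1$. By Lemma 4.2, the matrices

$$E_h=\Lambda_h-\nu^{-1}S_h=K_h-V_h$$

are uniformly bounded in this norm.

Suppose that $\operatorname{dist}(z,\Sigma_h)\ge\varepsilon>0$ along a subsequence. Then $\|(\Lambda_h-z)p\|\ge\varepsilon\|p\|$ for all $p$. On the other hand, $\nu z$ is in the essential spectrum of $S$, and $S_hP_h\to S$ strongly. So for any $k$ and all small $h$ there is a $k$-dimensional space on which

$$\|(\nu^{-1}S_h-z)p\|\le\tfrac\varepsilon2\|p\| .$$

Then $E_h$ has $k$ singular values of size at least $\varepsilon/2$. For large $k$ this contradicts the bound on $E_h$, and (b) follows.

The sets $\Sigma_h$ are uniformly bounded. The convex hull of $\Sigma$ contains $\mathcal I$ and is generated by the points in (b). Hence (a) and (b) imply (c). □

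*Remark 4.1* Stability and consistency alone do not imply Theorem 4.1. Replace the wall weight $2$ in (2.1) by a fixed number $\Theta>2$. The energies are equivalent, so the scheme is still uniformly stable, and Lemma 4.1 still holds.

However, let $p$ be the indicator of the cell at a convex vertex, with $l\ge2$. Each of its $d$ interior faces has $d-1$ exterior neighbours, so

$$J_\Omega^h(p)\le\frac d{(d-1)\Theta}\|p\|^2 .$$

For large $\Theta$, this gives $\limsup\sigma_h(\Omega)<\sigma(\Omega)$.

## 5 The optimal iteration parameters

Apply the TMSSOR method [13] to (1.1), with $Q=I$ and relaxation parameters $\alpha,\beta,\omega$. Put

$$a=\frac{\omega(2-\omega)}{\beta+\omega-\beta\omega},\qquad b=\frac{\omega(2-\omega)}{(1-\alpha\omega)(1-\omega+\alpha\omega)} .$$

We use the following facts from [13, Sect. 3], which hold for positive real $A$. The eigenvalue $1$ of the iteration matrix is semisimple. Apart from $1$ and $1-a$, the eigenvalues are the roots of

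$$\lambda^2-(2-a-ab\mu)\lambda+1-a=0,\qquad \mu\in\Sigma_h .\tag{5.1}$$

Semi-convergence requires $0<a<2$ and $b>0$.

Every such pair $(a,b)$ occurs. Indeed, for small $\omega>0$ the two defining equations have real solutions $\alpha$ and $\beta$.

Let $F_{a,b}(\mu)$ be the larger modulus of the roots of (5.1). It is at least $|1-a|^{1/2}\ge|1-a|$. So the pseudo-spectral radius of the method, and its continuous counterpart, are

$$\varrho_h(a,b)=\max_{\mu\in\Sigma_h}F_{a,b}(\mu),\qquad \varrho(a,b)=\max_{\mu\in\Sigma}F_{a,b}(\mu).$$

All infima below are over $0<a<2$, $b>0$.

**Theorem 5.1** *Let $\Omega$ be a rectilinear domain, and let $Q=I$.*

*(a) Under the assumptions of Theorem 4.2, $\varrho_h(a,b)\to\varrho(a,b)$ for every pair $(a,b)$, and $\inf\varrho_h\to\inf\varrho$.*

*(b) For Stokes flow ($w=0$, $N_h=0$), write $\sigma=\sigma(\Omega)$. Then*

$$\lim_{h\to0}\inf\varrho_h=r_*:=\frac{1-\sqrt\sigma}{1+\sqrt\sigma}=\varrho(a_*,b_*),\qquad a_*=\frac{4\sqrt\sigma}{(1+\sqrt\sigma)^2},\quad b_*=\frac\nu{\sqrt\sigma}.$$

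*(c) For Stokes flow in a box, $\varrho_h(a_*,b_*)=r_*$ on every mesh of cubic cells. No pair $(a,b)$ has $\sup_h\varrho_h(a,b)<r_*$.*

*Proof* Put $c=1-a$ and $\tau=ab$. The roots of (5.1) have product $c$ and sum $1+c-\tau\mu$.

(a) For $c\ne0$, the set $\{\mu:F_{a,b}(\mu)\le r\}$ is an affine image of

$$\{\lambda+c/\lambda:\ |c|/r\le|\lambda|\le r\}.$$

This is a filled ellipse, a segment or the empty set. For $c=0$ it is a disc. In all cases it is convex, so the maximum of $F_{a,b}$ over a set equals its maximum over the convex hull.

The roots depend continuously on $(c,\tau,\mu)$. Theorem 4.2(c) therefore gives $\varrho_h\to\varrho$, uniformly for $|c|\le1$ and bounded $\tau\ge0$.

Both infima are at most $1$, as we see by letting $\tau\to0$. Moreover, $F_{a,b}(\mu)\le2$ implies $|\tau\mu|\le6$. Since $1/\nu\in\Sigma$ and $\operatorname{dist}(1/\nu,\Sigma_h)\to0$, the minimization can be restricted to a fixed bounded range of $\tau$. This proves (a).

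(b) The convex hull of $\Sigma$ is $[\sigma/\nu,1/\nu]$. What remains is the classical optimization of a second-order Richardson iteration [11].

If $\varrho(a,b)\le r<1$ with $r>0$, then $|c|\le r^2$. Also, the quadratic in (5.1) is nonnegative at $\lambda=\pm r$ for $\mu=\sigma/\nu$ and $\mu=1/\nu$. Hence

$$\frac{\tau\sigma}\nu\ge(1-r)\Big(1-\frac cr\Big)\ge(1-r)^2,\qquad \frac\tau\nu\le(1+r)\Big(1+\frac cr\Big)\le(1+r)^2 .$$

It follows that $r\ge r_*$.

For $(a_*,b_*)$ we have $c=r_*^2$ and $\tau=\nu(1+r_*)^2$. The discriminant of (5.1) is then nonpositive for all $\mu\in[\sigma/\nu,1/\nu]$, so both roots have modulus $r_*$.

(c) By Theorem 3.2, $\Sigma_h\subset[\sigma/\nu,1/\nu]$, and this gives $\varrho_h(a_*,b_*)=r_*$. The last assertion follows from (a) and (b). □

*Example 5.1* Consider Stokes flow in the square cavity, with $\nu=\frac12$ as in [13] and $Q=I$. By [14], $\sigma=\frac12-\frac1\pi$. Theorem 5.1 gives

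$$r_*\approx0.40228,\qquad a_*\approx0.83817,\qquad b_*\approx1.17302 .$$

One corresponding triple is $(\alpha,\beta,\omega)\approx(0.5,\,0.7013,\,0.4535)$. The exact triple has pseudo-spectral radius $r_*$ on every $l\times l$ grid with $l\ge2$, and no discrete eigenvalue has to be computed.

For the cubic cavity the value of $\sigma$ is unknown. Theorems 3.2 and 4.1 show that it is the infimum, and also the limit, of the smallest nonzero MAC eigenvalues. Thus every MAC mesh gives a rigorous upper bound for it, and these bounds are asymptotically sharp.

## 6 Conclusion

The MAC scheme with cubic cells recovers the inf-sup constant of every rectilinear domain in every dimension, and on boxes it stays above that constant on every mesh. With the pressure mass matrix as preconditioner, the limiting optimal TMSSOR factor is therefore the one predicted by the continuous Schur complement. This holds for Stokes flow and for Oseen flow with fixed viscosity.

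We have not proved a rate of convergence, and our arguments do not cover strongly stretched cells. Whether $\sigma_h(\Omega)\ge\sigma(\Omega)$ holds on every mesh of a nonconvex rectilinear domain remains open.
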